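# A Short Proof of Global Convergence for the Spectral RMIL+ Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The spectral RMIL+ (sRMIL+) conjugate gradient method is due to Awwal *et al.* Their main theorem states that, for a function that is bounded below and has a Lipschitz gradient near the initial level set, the method with weak Wolfe steps either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. This paper gives a short, self-contained proof of that theorem with no added hypothesis. After each direction is rescaled to have directional derivative $-1$, its length is controlled by one application of Pythagoras' theorem. No sufficient descent property is needed. The argument also closes a gap in the original proof, whose sufficient descent identity fails on a convex quadratic in three variables.

**INDEX TERMS** Spectral conjugate gradient method, RMIL+ parameter, global convergence, weak Wolfe line search, unconstrained optimization.

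## I. INTRODUCTION

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable with gradient $g$, and consider the problem

$$\min f(x),\qquad x\in\mathbb{R}^n. \tag{1}$$

Write $g_k=g(x_k)$ and let $\|\cdot\|$ be the Euclidean norm. Starting from $x_0$, a spectral conjugate gradient (CG) method takes steps

$$x_{k+1}=x_k+t_kd_k,\qquad k\ge0, \tag{2}$$

along the directions

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1},\quad k\ge1. \tag{3}$$

For fixed $0<\delta<\sigma<1$, the weak Wolfe line search [2] accepts any $t_k>0$ with

$$f(x_{k+1})\le f(x_k)+\delta t_kg_k^Td_k, \tag{4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{5}$$

Classical CG methods have $\theta_k=1$. Birgin and Martínez [3] introduced a variable $\theta_k$. Zhang, Zhou and Li [4], Cheng [5], and Liu, Feng and Zou [6] chose it so that $d_k$ is a descent direction for every line search. Rivaie *et al.* [7] proposed the RMIL formula for $\beta_k$, which Z. Dai [8] truncated to the RMIL+ formula

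$$\beta_k=\begin{cases}\dfrac{\|g_k\|^2-g_k^Tg_{k-1}}{\|d_{k-1}\|^2},&\text{if }0\le g_k^Tg_{k-1}\le\|g_k\|^2,\\[2mm]0,&\text{otherwise.}\end{cases} \tag{6}$$

The sRMIL+ method of Awwal *et al.* [1] combines (6) with

$$\theta_k=-\frac{g_{k-1}^Td_{k-1}}{\|d_{k-1}\|^2}+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}. \tag{7}$$

Their main result [1, Theorem 2] is that, under Assumption A below, every infinite run with weak Wolfe steps satisfies

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{8}$$

Further spectral RMIL methods have since been proposed, for example in [9], but we know of no proof of this theorem other than the original one. That proof starts from the identity

$$g_k^Td_k=-\|g_k\|^2. \tag{9}$$

It deduces $\|d_k\|\ge\|g_k\|$, bounds $\|d_k\|^2/\|g_k\|^4$ through the chain of estimates [1, (24)–(28)], and reaches a contradiction with Zoutendijk's condition [10], which it quotes. However, the parameter (7) does not give (9) in general, as Section IV shows. A valid proof must therefore do without (9), and doing so turns out to shorten the argument.

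The closest earlier argument is that of Y.-H. Dai and Yuan [11], [12]. For $\theta_k=1$, they bound $\|d_k\|^2/(g_k^Td_k)^2$ by completing a square whenever $|\beta_k|\le g_k^Td_k/g_{k-1}^Td_{k-1}$, and they finish with the harmonic series. The same device has been used for other spectral methods [13], [14]. A related ratio condition appears in [15, Theorem 4.3], under hypotheses that imply sufficient descent. The quantity estimated below and the final summation come from this tradition. Lemma 1 is the classical estimate of Wolfe and Zoutendijk, and projection orthogonal to $g_k$ already occurs in [5] and in [1, (24)].

This paper contributes the following:

- It observes that (7) makes the Dai–Yuan ratio exactly equal to $\|g_k\|^2/\|d_{k-1}\|^2$, the evident upper bound for (6).
- It proves (8) under Assumption A from this observation and Pythagoras' theorem. The proof uses no sufficient descent condition, no comparison of $\|d_k\|$ with $\|g_k\|$, no cross-term estimate and no quoted lemma.
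- It gives a counterexample to (9), and shows that the new proof also covers the variant of the method in which (9) is enforced.

Section II states the algorithm and the assumption. Section III proves the theorem, Section IV gives the example, and Section V concludes.

## II. THE sRMIL+ ALGORITHM

Put $m_k=-g_k^Td_k$. Take the inner product of (3) with $g_k$ and insert (7). The two terms containing $\beta_k$ cancel, which leaves

$$m_0=\|g_0\|^2,\qquad m_k=\frac{\|g_k\|^2}{\|d_{k-1}\|^2}\,m_{k-1},\quad k\ge1. \tag{10}$$

By induction, $m_k>0$ as long as the gradients are nonzero. Each $d_k$ is therefore a nonzero descent direction, and the denominators in (6) and (7) do not vanish.

**Algorithm 1** (sRMIL+ [1])

- **Step 1.** Choose $x_0\in\mathbb{R}^n$ and $0<\delta<\sigma<1$. Put $k=0$.
- **Step 2.** Stop if $g_k=0$.
- **Step 3.** Form $d_k$ from (3), (6) and (7).
- **Step 4.** Choose any $t_k>0$ for which the point (2) satisfies (4) and (5).
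- **Step 5.** Increase $k$ by one and return to Step 2.

*Assumption A:*

1. The function $f$ is bounded below on $\Omega=\{x: f(x)\le f(x_0)\}$.
2. For some $L>0$,

$$\|g(x)-g(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\Omega. \tag{11}$$

*Remark 1:* In [1], inequality (11) is required on an open convex set containing $\Omega$, so the hypotheses there imply ours. We assume neither that $f$ is convex nor that $\Omega$ or $\{g_k\}$ is bounded.

## III. CONVERGENCE ANALYSIS

In the first case of (6), the numerator lies between $0$ and $\|g_k\|^2$. Hence (10) gives, in both cases,

$$0\le\beta_k\le\frac{\|g_k\|^2}{\|d_{k-1}\|^2}=\frac{m_k}{m_{k-1}}. \tag{12}$$

We work with the rescaled directions

$$p_k=d_k/m_k,\qquad\text{for which}\qquad g_k^Tp_k=-1.$$

**Lemma 1.** *Under Assumption A, every step of Algorithm 1 satisfies*

$$f(x_k)-f(x_{k+1})\ge\frac{c}{\|p_k\|^2},\qquad c=\frac{\delta(1-\sigma)}{L}. \tag{13}$$

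*Proof:* The step is $\tau p_k$, where $\tau=t_km_k>0$. By (4) it lowers $f$ by at least $\delta\tau$. In particular, all iterates lie in $\Omega$. By (5) and (11),

$$1-\sigma\le(g_{k+1}-g_k)^Tp_k\le L\tau\|p_k\|^2,$$

so $\delta\tau\ge c/\|p_k\|^2$. □

**Theorem 1.** *The rescaled directions of Algorithm 1 satisfy*

$$\|p_k\|^2\le\sum_{i=0}^k\frac1{\|g_i\|^2}. \tag{14}$$

*Proof:* Equality holds for $k=0$. For $k\ge1$ put $\lambda_k=\beta_km_{k-1}/m_k$, which lies in $[0,1]$ by (12).

Since $g_k^Tp_k=-1$, the component of $p_k$ along $g_k$ has length $1/\|g_k\|$. By (3), the vectors $p_k$ and $\lambda_kp_{k-1}$ differ by a multiple of $g_k$, so they have the same component orthogonal to $g_k$. Pythagoras' theorem gives

$$\|p_k\|^2\le\frac1{\|g_k\|^2}+\lambda_k^2\|p_{k-1}\|^2, \tag{15}$$

and (14) follows by induction. □

**Theorem 2** (the main theorem of [1]). *Under Assumption A, Algorithm 1 either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

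*Proof:* Suppose that the algorithm does not stop, and let $\varepsilon=\inf_k\|g_k\|$. By (14), $\varepsilon^2\|p_k\|^2\le k+1$, so (13) gives

$$f(x_k)-f(x_{k+1})\ge\frac{c\,\varepsilon^2}{k+1},\qquad k\ge0.$$

The left sides have a finite sum because $f$ is bounded below on $\Omega$. The harmonic series diverges, so $\varepsilon=0$. As no $g_k$ is zero, this is (8). □

*Remark 2:* One might instead read [1] as intending (9) to hold by construction. This forces Cheng's choice [5],

$$\theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2},$$

in place of (7). Theorem 2 holds for that method too, because the proofs above use (6) and (7) only through $m_k>0$ and $0\le\beta_k\le m_k/m_{k-1}$. Under (9) we have $m_k=\|g_k\|^2$, and the Cauchy–Schwarz inequality gives $\|d_{k-1}\|\ge\|g_{k-1}\|$. Both properties follow.

For this variant, even the induction and the harmonic series can be dropped. Indeed,

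$$\lambda_k\|p_{k-1}\|=\frac{\beta_k\|d_{k-1}\|}{\|g_k\|^2}\le\frac1{\|g_{k-1}\|},$$

so (15) gives $\varepsilon^2\|p_k\|^2\le2$. By (13), every step then lowers $f$ by at least $c\varepsilon^2/2$.

## IV. A TEST PROBLEM

This section is not needed for Theorem 2. It shows that (9) can fail for Algorithm 1 and that (14) is sharp.

Let $n\ge3$ and $\delta\le1/2$, and let $e_1,\dots,e_n$ be the coordinate vectors. Take

$$f(x)=\tfrac12x^TAx-e_1^Tx,\qquad x_0=0,$$

where $A$ is symmetric and tridiagonal, with diagonal $(1,2,\dots,2)$ and all entries next to the diagonal equal to $-1$. Then $v^TAv=\sum_{i<n}(v_i-v_{i+1})^2+v_n^2$. So $A$ is positive definite, and Assumption A holds with $L=4$.

Put $u_k=e_1+\dots+e_{k+1}$, so that $Au_k=e_{k+1}-e_{k+2}$ for $k\le n-2$. We claim that the step sizes $t_k=1/m_k$, $k\le n-2$, are admissible and give

$$g_k=-e_{k+1},\qquad d_k=m_ku_k,\qquad 0\le k\le n-1. \tag{16}$$

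This is true for $k=0$, with $m_0=1$. Suppose that it holds for some $k\le n-2$. The step is then $u_k$, so

$$g_{k+1}=-e_{k+2},\qquad g_{k+1}^Td_k=0,\qquad f(x_k)-f(x_{k+1})=\tfrac12\ge\delta=\delta t_km_k.$$

Thus (4) and (5) hold. Formulas (6), (7) and (3) give

$$\beta_{k+1}=\frac1{(k+1)m_k^2},\qquad\theta_{k+1}=\frac1{(k+1)m_k},\qquad d_{k+1}=\frac{u_{k+1}}{(k+1)m_k}.$$

This proves (16), together with $m_km_{k+1}=1/(k+1)$. There are three consequences.

1. We have $m_1=1$ and $m_2=1/2$, so $g_2^Td_2=-1/2$ and $\|d_2\|^2=3/4$, while $\|g_2\|=1$. Both (9) and $\|d_k\|\ge\|g_k\|$ fail at $k=2$. The slip occurs in [1, (15)], where (10) is iterated as though its denominator were $\|g_{k-1}\|^2$.
2. Since $\min\{m_{n-2},m_{n-1}\}\le(n-1)^{-1/2}$, no constant $C>0$ independent of $n$ gives $g_k^Td_k\le-C\|g_k\|^2$ on this family.
3. Since $p_k=u_k$, equality holds in (14) for all $k\le n-1$.

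## V. CONCLUSION

The sRMIL+ method with weak Wolfe steps stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$ whenever $f$ is bounded below and has a Lipschitz gradient on the initial level set. The reason is that the squared length of the rescaled direction grows by at most $1/\|g_k\|^2$ at iteration $k$. The convergence theorem of [1] therefore holds at full strength, although the sufficient descent identity in its original proof does not hold in general.
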